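# Active RLHF with $k$ Reward Heads Needs $d^3/k$ Queries, Unless It Learns from Unlabeled Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji, He and Gu (2024) use a covariance-based query rule to learn from preferences with $\tilde O(d^2/\Delta)$ regret and $\tilde O(d^2/\Delta^2)$ queries, where $d$ is the dimension and $\Delta$ is the sub-optimality gap. Their practical method replaces this rule by the margin of one reward model and has no guarantee. We determine how much of the guarantee such rules can keep when the candidate responses may depend on past feedback.

Suppose a learner sees unqueried responses only through the scores of $k$ linear reward models. With $A$ responses per round and $T$ rounds, keeping the regret polynomial in $d/\Delta$ requires
$$\tilde\Omega\Big(\frac{d^2}{\Delta^2}\cdot\frac{\min\{d,\log(AT)\}}{k}\Big)$$
queries, whenever the second factor exceeds a logarithmic threshold. This holds for every estimator and every query rule. We match it up to logarithmic factors for all $k\ge2$, and for $k=1$ when $A=2$.

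If unqueried responses may be used in training, two reward models recover both $d^2$ bounds. For $A=2$, a single reward margin suffices.

## 1 Introduction

Preference labels are a major cost in reinforcement learning from human feedback (RLHF). Ji, He and Gu (2024) give two methods for reducing it.

The first, APPO, requests a label when the feature difference of two responses is large in an inverse covariance norm. Its regret is $\tilde O(d^2/\Delta)$ and its query complexity is $\tilde O(d^2/\Delta^2)$, for every horizon.

The second, ADPO, requests a label when the current reward model gives two responses similar scores. It trains on the remaining pairs using its own pseudo-labels. The authors' ablation finds that its advantage disappears when these pairs are discarded, although APPO learns nothing from unqueried rounds. They leave the analysis of ADPO open.

We ask how far APPO's guarantee can be extended to any method that decides from a few reward scores, and whether unqueried responses help. We call a linear reward model a *head*. A learner is *supervised* if it sees the features of queried responses only. It is *semi-supervised* if it also sees the other features after making its decision. Our contributions are as follows.

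- **A lower bound.** Every supervised $k$-head learner loses a factor $\tilde\Omega(\min\{d,\log(AT)\}/k)$ in queries and $\tilde\Omega(\min\{d,\log A\}/k)$ in regret, relative to APPO's bounds. Matching APPO for all horizons therefore takes $\tilde\Omega(d)$ heads, even with two responses per round.
- **A matching algorithm.** A random sketch of the confidence bonus attains both rates.
- **A separation.** A semi-supervised learner with two heads has $\tilde O(d^2/\Delta)$ regret and makes $\tilde O(d^2/\Delta^2)$ queries. Unlabeled responses thus save a factor of nearly $d$.
- **Guarantees for ADPO's query rule.** For pairs of responses, both upper bounds can be attained with one margin. Without ties, the rule is exactly ADPO's threshold rule.

The main lower bound uses responses that depend on past feedback, whereas Ji, He and Gu assume i.i.d. contexts. Our upper bounds cover both settings. For i.i.d. contexts we prove a narrower impossibility result, which applies to ADPO without pseudo-labels.

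**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_\Sigma=\sqrt{z^\top\Sigma z}$, and
$$\ell_A=\min\{d,\log A\},\qquad \ell_{AT}=\min\{d,\log(AT)\}.$$
The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in $d$, $1/\Delta$ and the inverse failure probability. They never hide a dependence on $A$ or $T$.

## 2 Related Work

**Active preference queries.** Sekhari et al. (2023) give gap-dependent guarantees for adversarial contexts. They also obtain lower bounds $\Omega(A/\Delta)$ for regret and $\Omega(A/\Delta^2)$ for queries from multi-armed bandits. Wu and Sun (2023) use a randomized query criterion. Practical criteria include reward margins (Muldrew et al., 2024) and dropout ensembles (Mehta et al., 2023). We know of no earlier lower bound on queries in terms of the number of reward scores.

**Randomized exploration.** Linear Thompson sampling has regret $d^{3/2}\sqrt T$ up to logarithms (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Our supervised upper bound uses their idea of optimism with constant probability. Our semi-supervised algorithm is close in spirit to Feel-Good Thompson sampling (Zhang, 2022), which also reweights models by a quantity that needs no label.

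**Lower bounds for linear bandits.** Oh and Lee (2026) prove an $\Omega(d^2/\Delta)$ regret bound for unrestricted learners with reward feedback. Two earlier constructions are closest to ours. Hamidi and Bayati (2020) defeat uninflated Thompson sampling with an action aligned with its estimation error. Jin (2026) hides an action correlated with the posterior error among Gaussian decoys. His learner sees all features, and his lower bounds reach at most order $d\sqrt T$.

We use both ideas. Our additional step is to make the random part of the decoys much shorter than the hidden response. They then still conceal it from $k$ heads, while their labels carry little information. Related geometry limits the approximation of the radius of a convex body from oracle calls (Brieden et al., 2001).

## 3 Preliminaries

There is an unknown $\theta^*\in\mathbb R^d$ with $\|\theta^*\|\le1$, and we assume $d\ge4$. In round $t$, a generator produces a *menu* of features $\phi_t(1),\dots,\phi_t(A)$, each of norm at most $1/2$, where $A\ge2$. The menu may depend on $\theta^*$ and on earlier menus, actions and labels. It does not depend on the learner's current randomness. Response $y$ has reward $r_t(y)=\langle\theta^*,\phi_t(y)\rangle$, and $r_t^*=\max_y r_t(y)$.

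The learner serves a response $y_t^1$, picks a comparison response $y_t^2$, and chooses whether to query, $q_t\in\{0,1\}$. Put $z_t=\phi_t(y_t^1)-\phi_t(y_t^2)$. A query returns
$$o_t\sim\mathrm{Bernoulli}\big(\sigma(\langle\theta^*,z_t\rangle)\big),\qquad \sigma(x)=1/(1+e^{-x}).$$
Following Ji, He and Gu, we set $\mathrm{reg}_t=r_t^*-r_t(y_t^1)$ and
$$\mathrm{Regret}(T)=\sum_{t\le T}\mathrm{reg}_t,\qquad \mathrm{Query}(T)=\sum_{t\le T}q_t.$$

**Assumption 3.1.** For a known $\Delta\in(0,1]$, every gap $r_t^*-r_t(y)$ is either zero or at least $\Delta$.

An *instance* is a parameter and a generator satisfying these conditions.

**Definition 3.2.** A *$k$-head learner* chooses $W_t\in\mathbb R^{k\times d}$ before seeing anything in round $t$. It observes the scores $W_t\phi_t(y)$ of all $A$ responses and then chooses $y_t^1,y_t^2,q_t$. If it queries, it observes $\phi_t(y_t^1)$, $\phi_t(y_t^2)$ and $o_t$.

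The learner is *supervised* if it observes nothing else. It is *semi-supervised* if it also observes the whole menu at the end of each round.

**Remark 3.3.** The learner may randomize, change all heads every round, remember all scores, and use unlimited computation. Taking $W_t=I$ removes the restriction. For log-linear policies, the reward margin in ADPO is linear in $z_t$, and a training step on a pair reads $z_t$. ADPO is therefore a semi-supervised one-head learner. Its variant without pseudo-labels is a supervised one-head learner.

## 4 Algorithms

**Estimator.** Fix $\delta\in(0,1/4)$ and let $\Sigma_t=I+\sum_{s<t}q_sz_sz_s^\top$. We use the rare updates of Abbasi-Yadkori et al. (2011). An epoch starts at $t=1$ and whenever $\det\Sigma_t>2\det\bar\Sigma$. At its start, set $\bar\Sigma=\Sigma_t$ and let $\hat\theta$ maximize the likelihood of the labels over the unit ball. Define
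$$\beta=2+3\sqrt{\log\det\bar\Sigma+2\log(1/\delta)},\qquad w(z)=\beta\|z\|_{\bar\Sigma^{-1}},$$
$$\mathcal C=\{\theta:\|\theta\|\le1,\ \|\theta-\hat\theta\|_{\bar\Sigma}\le\beta\}.$$
Thus $|\langle\theta-\hat\theta,z\rangle|\le w(z)$ for $\theta\in\mathcal C$. Write $w_t=w(z_t)$. All ties in a maximization go to the smallest index.

**Algorithm 1 (supervised, $2\le k\le d$).** Let $p=k-1$. In each round:

1. Draw a uniformly random $U_t\in\mathbb R^{d\times p}$ with orthonormal columns. The heads are $\hat\theta$ and the columns of $\bar\Sigma^{-1/2}U_t$. Put $\hat w(z)=\beta\sqrt{d/p}\,\|U_t^\top\bar\Sigma^{-1/2}z\|$.
2. Let $y_t^1$ maximize $\langle\hat\theta,\phi_t(y)\rangle$.
3. Let $y_t^2$ maximize $D_t(y)=\langle\hat\theta,\phi_t(y)-\phi_t(y_t^1)\rangle+2\hat w(\phi_t(y)-\phi_t(y_t^1))$.
4. Query if $D_t(y_t^2)\ge\Delta$.

The next algorithm learns from unlabeled menus which second head produces informative queries.

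**Algorithm 2 (semi-supervised, two heads).** At the start of each epoch, take a Euclidean $\Delta/4$-net $\mathcal N\subseteq\mathcal C$ of $\mathcal C$ with $|\mathcal N|\le(9/\Delta)^d$. Give each point weight one. In each round:

1. Draw $\theta\in\mathcal N$ with probability proportional to its weight. The heads are $\hat\theta$ and $\theta$.
2. Let $y_t^1$ be the best response under $\hat\theta$, and $y_t^2$ the best under $\theta$.
3. Query if $\langle\theta,\phi_t(y_t^2)-\phi_t(y_t^1)\rangle\ge\Delta/2$.
4. After seeing the menu, compute for each $\theta'\in\mathcal N$ the value $g_t(\theta')$ that $q_t\min\{1,w_t^2\}$ would have taken had $\theta'$ been drawn. Multiply the weight of $\theta'$ by $2^{g_t(\theta')}$.

Step 4 is a multiplicative-weights update (Freund and Schapire, 1997) and needs no label. It takes time exponential in $d$.

## 5 Theoretical Analysis

Our main result is the following lower bound.

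**Theorem 5.1.** There are absolute constants $c,C>0$ with the following property. Let $\Delta\le2^{-11}$, let $1\le n\le T$ be an integer, and put $\iota=\log(nd/\Delta)$. Suppose $\ell_{AT}\ge C(k+\iota)$. For every supervised $k$-head learner there is an instance on which, with probability at least $1/3$,
$$\mathrm{Regret}(T)\ge n\Delta\qquad\text{or}\qquad \mathrm{Query}(T)>c\,\frac{d^2}{\Delta^2}\cdot\frac{\ell_{AT}}{k+\iota}.$$
Every menu of this instance has a unique best response.

With many responses, additional queries cannot repair the regret.

**Corollary 5.2.** Let $\Delta\le2^{-11}$ and $\iota_0=\log(d/\Delta)$. There are absolute constants $c',C'>0$ such that, if $\ell_A\ge C'(k+\iota_0)$, every supervised $k$-head learner has an instance on which, with probability at least $1/3$,
$$\mathrm{Regret}(T)\ge c'\min\Big\{T\Delta,\ \frac{d^2}{\Delta}\cdot\frac{\ell_A}{k+\iota_0}\Big\}.$$

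**Theorem 5.3.** On every instance, with probability at least $1-4\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(T)=\tilde O\Big(\frac{d^2}{\Delta}\Big(1+\frac{\ell_A}{k}\Big)\Big),\qquad \mathrm{Query}(T)=\tilde O\Big(\frac{d^2}{\Delta^2}\Big(1+\frac{\ell_{AT}}{k}\Big)\Big).$$

**Theorem 5.4.** On every instance, with probability at least $1-4\delta$, Algorithm 2 satisfies
$$\mathrm{Regret}(T)=\tilde O(d^2/\Delta),\qquad \mathrm{Query}(T)=\tilde O(d^2/\Delta^2).$$

**Remark 5.5.** For a regret budget $R$ polynomial in $d/\Delta$, take $n=\lfloor R/\Delta\rfloor+1$ in Theorem 5.1. Then $\iota=O(\log(d/\Delta))$, so Theorem 5.3 matches both lower bounds in their stated ranges. In particular, the best supervised query bound valid for all horizons is $\tilde\Theta(d^3/(k\Delta^2))$. Theorem 5.4 removes the factor $d/k$ without adding heads.

**Remark 5.6.** Let $A\ge e^d$ and $T\ge d^3$, and let $(k+\log T)/d$ be smaller than a suitable constant. Choosing $\Delta=2^{-11}\sqrt{d^3/(T(k+\log T))}$ in Corollary 5.2 gives regret
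$$\Omega\Big(\sqrt{d^3T/(k+\log T)}\Big).$$
The proof uses the form of the feedback only through the Hessian bound (3). That bound also holds, with $z_t=\phi_t(y_t^1)$, when a query returns $r_t(y_t^1)$ plus standard Gaussian noise. Hence no choice of estimator or perturbation law removes the extra $\sqrt d$ of Thompson sampling within this class of learners.

## 6 Single-Margin Algorithms

Now let $A=2$, as in ADPO. A *margin learner* uses one head $\theta_t$, serves the higher-scoring response, and queries if $|\langle\theta_t,z_t\rangle|\in J$.

If the two true rewards are never tied, take $J=[0,3\Delta/4]$. This is ADPO's rule. If ties are allowed, take $J=[\Delta/4,3\Delta/4]$. We choose the head in one of two ways.

- **Supervised.** Use $\theta_t=\hat\theta+\beta\sqrt d\,\bar\Sigma^{-1/2}u_t$, with $u_t$ uniform on the unit sphere.
- **Semi-supervised.** Draw $\theta$ as in Algorithm 2 and use $\theta_t=\hat\theta+v_t(\theta-\hat\theta)$, with $v_t$ uniform on $[0,1]$. In the weight update, average $g_t(\theta')$ over $v_t$.

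**Theorem 6.1.** Each version has regret $\tilde O(d^2/\Delta)$ with probability at least $1-4\delta$. On the same event, the supervised version makes $\tilde O(d^2\min\{d,\log(2T)\}/\Delta^2)$ queries, and the semi-supervised version makes $\tilde O(d^2/\Delta^2)$ queries.

The supervised query bound matches Theorem 5.1 for $k=1$. Both versions keep changing the head when no label arrives. The next example shows that a threshold learner must do so, even with i.i.d. menus.

**Proposition 6.2.** Let $A=2$. Consider a learner that serves greedily under $\theta_t$, queries if $|\langle\theta_t,z_t\rangle|\le\gamma_t$ with $\gamma_t\ge0$, and changes $(\theta_t,\gamma_t)$ only after queried rounds. For all integers $Q\ge1$ and $T\ge40Q$, there is an i.i.d. instance with gap $1/8$ on which, with probability at least $1/5$,
$$\mathrm{Query}(T)>Q\qquad\text{or}\qquad\mathrm{Regret}(T)\ge T/(320Q).$$

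This covers ADPO without pseudo-labels at batch size one, for every threshold and step size.

## 7 Conclusion and Future Work

Replacing a covariance-based query rule by $k$ reward scores costs a factor of about $d/k$ in horizon-independent query complexity. Training on unqueried responses removes this cost. This agrees with the ablation of Ji, He and Gu, but it is not an analysis of their pseudo-label loss.

Two questions remain open. One is the optimal supervised rate for i.i.d. menus. The other is whether Theorem 5.4 can be attained in polynomial time.

## Appendix A: Proof of Theorems in Section 5

### A.1 Proof of Theorem 5.1

We hide good responses among many decoys. Each good response points along the posterior error, so any $k$ heads see only about a $k/d$ fraction of its squared length. Short decoys can mask that much, and labels on short decoys reduce the posterior error slowly.

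Write $\ell=\ell_{AT}$ and set
$$c_1=10^{-4},\qquad M=\lceil e^{c_1\ell}\rceil,\qquad \rho=512\Delta,\qquad \mu=\frac1{128},$$
$$\eta^2=\frac{k+\iota}{8\log M},\qquad Q=\frac{d^2}{64\eta^2\rho^2}.$$
Then $Q\ge2^{-21}c_1d^2\ell/((k+\iota)\Delta^2)$, so it suffices to prove the theorem with query threshold $Q$. The hypothesis gives $d\ge C(k+\iota)$ and $M\ge e^{c_1C\iota}$. For large enough $C$, we have $\eta\le\mu/24$ and $Q\le e^{3\iota}$.

Take $n$ disjoint blocks of $\lfloor T/n\rfloor$ rounds. A *slot* is a pair $(t,y)$ with $y\ge2$. Each block contains at least $AT/(4n)\ge e^{\ell-\iota}\ge e^{c_1\ell}$ slots. Fix $M$ slots in each block and call them *live*.

**The null process $P_0$.** Let $e_1$ be the first basis vector. Draw $\theta^*\sim\mathrm N(\rho e_1,\rho^2I/d)$. Response 1 always has feature $0$. A live slot $i$ has feature $-\mu e_1+\xi_i$, where the $\xi_i\sim\mathrm N(0,\eta^2I/d)$ are independent. All other slots have feature $-\mu e_1$.

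**The planted process $P_1$.** Let $m_t$ be the mean of the density
$$\nu_t(\theta)\propto\exp\Big(-\frac{d\|\theta-\rho e_1\|^2}{2\rho^2}\Big)\prod_{s<t:\,q_s=1}\sigma\big((2o_s-1)\langle\theta,z_s\rangle\big).$$
Proceed as under $P_0$, but independently choose one uniformly random live slot in each block. If this *planted* slot lies in round $t$, add to its feature the vector
$$b_t=\frac{\theta^*-m_t}{8\rho}.$$
Both generators use only $\theta^*$, the past, and their own randomness.

Let $\mathcal G$ be the event that $\rho/2\le\theta_1^*\le3\rho/2$, $\|\theta^*\|\le3\rho$, and all $\|\xi_i\|\le2\eta$. Let $\mathcal F_t$ be the event
$$\rho/2\le\|\theta^*-m_t\|\le2\rho,\qquad \langle m_t,\theta^*-m_t\rangle\ge-\rho\|m_t\|/40.$$
Let $\mathcal F$ be the intersection of the $\mathcal F_t$ over rounds containing a live slot.

**Lemma A.1.** On $\mathcal G$, we have $\|\theta^*\|\le1$, and every unplanted slot has norm at most $1/2$ and reward at most $-\Delta$. On $\mathcal G\cap\mathcal F$, every planted slot has norm at most $1/2$ and reward at least $\Delta$.

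The learner's *view* consists of its random seed and all its observations. Let $\Pi_t$ be the orthogonal projection onto the row space of $W_t$. Call round $t$ *quiet* if
$$d\|\Pi_tb_t\|^2/\eta^2\le\tfrac12\log M.$$

**Lemma A.2.** Under $P_0$, condition on the view before round $t$.

(a) The round is quiet with probability at least $1-e^{-\iota}$.

(b) Suppose at most $Q$ queries have been made, and each queried $z_s$ satisfies $\sum_{a\ge2}z_{s,a}^2\le16\eta^2$. Then $\mathcal F_t$ has probability at least $1-3e^{-d/3200}$.

A slot is *touched* if it is served or belongs to a queried pair. Let $\mathcal U$ be the event that no planted slot is touched. Under $P_0$, for a live slot $i$ in round $t$ and a block $j$, define
$$L_i=\exp\Big(\frac{d\langle\Pi_tb_t,\xi_i\rangle}{\eta^2}-\frac{d\|\Pi_tb_t\|^2}{2\eta^2}\Big),\qquad \bar L_j=\frac1M\sum_{i\text{ live in block }j}L_i\,\mathbf 1\{i\text{ untouched}\}.$$

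**Lemma A.3.** If an event $\mathcal H$ is determined by $\theta^*$ and the final view, then
$$P_1(\mathcal H\cap\mathcal U)=\mathbb E_0\Big[\mathbf 1_{\mathcal H}\prod_{j=1}^n\bar L_j\Big].$$

*Proof of Theorem 5.1.* Say that the learner *fails* if $\mathrm{Regret}(T)\ge n\Delta$ or $\mathrm{Query}(T)>Q$. Suppose that it fails with probability less than $1/3$ on every instance with unique best responses.

Call a run *valid* if $\theta^*$ satisfies the conditions in $\mathcal G$ and every menu meets the norm, gap and uniqueness requirements. For each such $\theta^*$, either generator becomes an instance if we replace any offending menu by $(0,-\mu e_1,\dots,-\mu e_1)$. This changes no valid run. Hence
$$P_0(\text{valid and fails})\le1/3,\qquad P_1(\text{valid and fails})\le1/3.\tag{1}$$

**Step 1: the learner touches few slots under $P_0$.** We have $nM\le2e^{d/C+c_1d}$. By Gaussian concentration, for large $C$ and under either process,
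$$P(\mathcal G^c)\le2e^{-d/8}+(1+nM)e^{-d/2}\le0.01.$$
Lemma A.2(b) and a union bound give
$$P_0\big(\mathcal G\cap\{\mathrm{Query}(T)\le Q\}\cap\mathcal F^c\big)\le3nMe^{-d/3200}\le0.01.$$
Let $\mathcal H$ be the event that $\mathcal F$ holds, $\mathrm{Query}(T)\le Q$, and $y_t^1\ne1$ in fewer than $n$ rounds. Under $P_0$, every run in $\mathcal G$ is valid, and each round with $y_t^1\ne1$ costs at least $\Delta$. Thus (1) yields $P_0(\mathcal H)\ge2/3-0.02$. On $\mathcal H$, at most $n+Q$ slots are touched.

**Step 2: the averages $\bar L_j$ are rarely much below one.** Let $a_i$ indicate that the round of slot $i$ is quiet. Summing over the live slots of block $j$ gives
$$(1-\bar L_j)_+\le\frac1M\sum_i(1-a_i)+\Big|\frac1M\sum_ia_i(L_i-1)\Big|+\frac1M\sum_{i\text{ touched}}a_iL_i.$$
Order the slots by round and then by index. Given $\theta^*$, the seed, earlier rounds and earlier slots, $L_i$ has mean one and second moment $\exp(d\|\Pi_tb_t\|^2/\eta^2)$. The same information determines $a_i$. So the $a_i(L_i-1)$ are martingale differences, and $\mathbb E_0[a_iL_i^2]\le\sqrt M$.

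Now sum over blocks and take expectations on $\mathcal H$. We bound the first term by Lemma A.2(a), the second by orthogonality, and the third by Cauchy–Schwarz. For large $C$,
$$\begin{aligned}\mathbb E_0\Big[\mathbf 1_{\mathcal H}\sum_j(1-\bar L_j)_+\Big]&\le ne^{-\iota}+nM^{-1/4}+\sqrt{n(n+Q)}\,M^{-1/4}\\&\le\Delta/d+3e^{2\iota}M^{-1/4}\le0.01.\end{aligned}$$

**Step 3: the learner misses every planted slot under $P_1$.** Nonnegative numbers satisfy $\prod_jx_j\ge1-\sum_j(1-x_j)_+$. Lemma A.3 and the first two steps therefore give
$$P_1(\mathcal H\cap\mathcal U\cap\mathcal G)\ge2/3-0.04.$$
On this event the run is valid by Lemma A.1. In each of the $n$ planted rounds, the learner receives reward at most zero while reward at least $\Delta$ is available. So it fails, which contradicts (1). ∎

### A.2 Proof of Corollary 5.2

Take $C'=\max\{4C,4/c\}$ and
$$n=\min\Big\{T,\ \Big\lfloor\frac{cd^2\ell_A}{4(k+\iota_0)\Delta^2}\Big\rfloor\Big\}.$$
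Then $1\le n\le d^3/\Delta^2$, so $\iota\le4\iota_0$. Apply Theorem 5.1 to the first $n$ rounds. At most $n$ queries are made in them, which rules out the second alternative. Hence the regret is at least $n\Delta$ with probability at least $1/3$. Repeat the last menu in the remaining rounds. ∎

### A.3 Proofs of Theorems 5.3 and 5.4

Let $\mathbb E_t$ condition on the past and the current menu, but not on the learner's current randomness.

**Lemma A.4.** For any learner using the estimator of Section 4, the following hold together with probability at least $1-3\delta$.

(a) In every epoch, $\theta^*\in\mathcal C$.

(b) $\mathrm{Regret}(T)\le2\sum_t\mathbb E_t[\mathrm{reg}_t]+\log(1/\delta)$.

(c) If $1\le K\le64d$ and every query has $w_t^2\ge\Delta^2/K$, then there are $\tilde O(d)$ epochs, and
$$\mathrm{Query}(T)=\tilde O(Kd^2/\Delta^2),\qquad \sum_t\mathbb E_t[q_tw_t^2]=\tilde O(d^2).$$

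**Lemma A.5.** Let $U\in\mathbb R^{d\times p}$ have uniformly random orthonormal columns, let $u$ be a fixed unit vector, and put $Y=(d/p)\|U^\top u\|^2$. Then $P(Y\ge1/4)\ge3/16$. For $x\ge0$, we have $P(Y>\bar Y(x))\le e^{-x}$, where
$$\bar Y(x)=\min\{d/p,\ 2+4x/p\}.$$

All remaining upper-bound proofs work on the event of Lemma A.4.

*Proof of Theorem 5.3.* The response $y_t^1$ does not depend on $U_t$. So for each nonzero $z=\phi_t(y)-\phi_t(y_t^1)$, the ratio $\hat w(z)^2/w(z)^2$ has the law of $Y$.

With probability at least $1-\delta$, all these ratios over all rounds are at most $Y_{AT}=\bar Y(\log(AT/\delta))$. Since $y_t^1$ is greedy, $D_t(y_t^2)\le2\hat w(z_t)$. Thus a query implies $w_t^2\ge\Delta^2/(4Y_{AT})$. As $Y_{AT}=\tilde O(1+\ell_{AT}/k)$, Lemma A.4(c) gives the query bound.

Suppose $h=\mathrm{reg}_t\ge\Delta$. Let $y^*$ be optimal and put $z^*=\phi_t(y^*)-\phi_t(y_t^1)$. With conditional probability at least $3/16-1/16=1/8$, we have $2\hat w(z^*)\ge w(z^*)$ and all ratios in this round are at most $Y_A=\bar Y(\log(16A))$.

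On this event $D_t(y_t^2)\ge D_t(y^*)\ge h$. So the learner queries, and $4Y_Aw_t^2\ge h^2\ge h\Delta$. Consequently
$$\mathrm{reg}_t\le\frac{32Y_A}{\Delta}\,\mathbb E_t[q_tw_t^2].$$
Sum over $t$, using Lemma A.4(c) and $Y_A=O(1+\ell_A/k)$. ∎

*Proof of Theorem 5.4.* Whichever $\theta\in\mathcal N$ is drawn, greediness of $y_t^1$ gives
$$\langle\theta,-z_t\rangle\le\langle\theta-\hat\theta,-z_t\rangle\le w_t.$$
A query therefore implies $w_t\ge\Delta/2$, and Lemma A.4(c) applies with $K=4$.

In each epoch, fix $\theta^\circ\in\mathcal N$ within $\Delta/4$ of $\theta^*$. Since $2^g\le1+g$ on $[0,1]$, the total weight grows in round $t$ by a factor of at most $\exp(\mathbb E_t[q_tw_t^2])$. Comparing it with the weight of $\theta^\circ$ shows that, within an epoch,
$$\log2\cdot\sum_tg_t(\theta^\circ)\le d\log(9/\Delta)+\sum_t\mathbb E_t[q_tw_t^2].$$
Summing over the $\tilde O(d)$ epochs gives
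$$\sum_{t\le T}g_t(\theta^\circ)=\tilde O(d^2).\tag{2}$$

If $h=\mathrm{reg}_t\ge\Delta$, then $\theta^\circ$ scores an optimal response at least $h-\Delta/4\ge h/2$ above $y_t^1$. Drawing $\theta^\circ$ would therefore produce a query with $w_t\ge h/2$. Hence $g_t(\theta^\circ)\ge h\Delta/4$, and (2) gives the regret bound. ∎

## Appendix B: Proof of Theorems in Section 6

*Proof of Theorem 6.1.* Let $z$ be the feature difference, oriented so that $h=\langle\theta^*,z\rangle\ge0$. Put $\hat h=\langle\hat\theta,z\rangle$ and $w=w(z)$. For either choice of $J$, a query implies $|\langle\theta_t,z\rangle-h|\ge\Delta/4$. When bounding regret, we may assume $h\ge\Delta$.

**Supervised version.** The margin is $\hat h+wX$, where $X$ has variance one and density
$$f(x)\propto(1-x^2/d)_+^{(d-3)/2}.$$
A query implies $w^2\ge\Delta^2/(32(1+X^2))$. By Lemma A.5 with $p=1$, with probability at least $1-\delta$ we have $X^2\le\min\{d,2+4\log(T/\delta)\}$ in all rounds. Lemma A.4(c) gives the query bound.

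Put $x=\hat h/w$, so that $\Delta\le h\le w(x+1)$. By symmetry,
$$\mathbb E_t[\mathrm{reg}_t]\le w(x+1)P(X\ge x).$$
The learner queries whenever $-X\in[x-\Delta/(2w),\,x-\Delta/(4w)]$. This interval lies in $[-1,x]$. Since $f$ is even and nonincreasing on $[0,\infty)$,
$$\mathbb E_t[q_t]\ge\frac{\Delta}{4w}f(\max\{x,1\}).$$

We claim that $(x+1)P(X\ge x)\le12f(\max\{x,1\})$. A density of variance one has maximum at least $1/\sqrt{12}$. Hence $f(1)\ge e^{-1/2}/\sqrt{12}>1/6$, which proves the claim for $x\le1$. For $x\ge1$, it follows from
$$xP(X\ge x)\le\int_x^\infty uf(u)\,du=\frac d{d-1}\Big(1-\frac{x^2}d\Big)_+f(x)\le2f(x).$$
Therefore $\mathbb E_t[\mathrm{reg}_t]\le48\,\mathbb E_t[q_tw_t^2]/\Delta$. Lemma A.4(b,c) gives the regret bound.

**Semi-supervised version.** By convexity $\theta_t\in\mathcal C$, so a query implies $2w\ge\Delta/4$. Lemma A.4(c) applies with $K=64$, and the derivation of (2) is unchanged.

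Let $\bar w=\min\{1,w\}$. For $\theta\in\mathcal N$, the segment between $\hat h$ and $\langle\theta,z\rangle$ has length at most $2\bar w$. If it contains a subinterval of $[\Delta/4,3\Delta/4]$ of length $\Delta/4$, then $g_t(\theta)\ge\Delta\bar w/8$. There are two cases.

- If $\hat h\le\Delta/2$, then $h\le w+h/2$, so $h\le2\bar w$. The segment for $\theta^\circ$ contains $[\Delta/2,3\Delta/4]$. Hence $h\le16g_t(\theta^\circ)/\Delta$.
- If $\hat h>\Delta/2$, a mistake is possible only when the drawn $\theta$ has $\langle\theta,z\rangle\le0$. Then $h\le2\bar w$, and the segment for $\theta$ contains $[\Delta/4,\Delta/2]$. Hence $h\le16g_t(\theta)/\Delta$.

In both cases,
$$\mathbb E_t[\mathrm{reg}_t]\le\frac{16}\Delta\big(g_t(\theta^\circ)+\mathbb E_t[q_tw_t^2]\big).$$
Apply (2) and Lemma A.4(b,c). ∎

*Proof of Proposition 6.2.* We use two coordinates and menus of the form $(z/2,-z/2)$. Let
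$$z^0=(\tfrac12,0),\qquad z^\pm=(\tfrac12,\pm\tfrac12),\qquad \theta^\pm=(\tfrac14,\mp\tfrac12).$$
Instance $\pm$ has parameter $\theta^\pm$. It shows $z^\pm$ with probability $\epsilon=1/(10Q)$ and $z^0$ otherwise. The true margins are $-1/8$ and $1/8$, respectively.

With probability at least $4/5$, the first $Q+1$ rounds all show $z^0$. Conditional on this, these rounds have the same law in both instances. Either all are queried, or the learner ends them in a state with $|\langle\theta,z^0\rangle|>\gamma$.

Consider the second case. Since $z^0$ is the midpoint of $z^+$ and $z^-$, one of them has a score of the same sign and at least the same magnitude. On that instance the learner never queries again, and it always errs on one of the two menus.

So for one fixed instance, with probability at least $2/5$, either there are more than $Q$ queries or the learner is stuck in this way. In the latter case its number of later mistakes stochastically dominates $\mathrm{Binomial}(T-Q-1,\epsilon)$. A binomial variable reaches the integer part of its mean with probability at least $1/2$. Here that integer part is at least $T/(40Q)$, and each mistake costs $1/8$. ∎

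## Appendix C: Proof of Lemmas in Appendix A

*Proof of Lemma A.1.* On $\mathcal G$ we have $\|\theta^*\|\le3\rho\le1$ and $\mu\theta_1^*\in[2\Delta,6\Delta]$. Also $|\langle\theta^*,\xi_i\rangle|\le6\eta\rho\le\Delta$. So an unplanted slot has reward in $[-7\Delta,-\Delta]$ and norm at most $\mu+2\eta\le1/4$.

If $\mathcal F_t$ also holds, then $\|b_t\|\le1/4$ and $\|m_t\|\le5\rho$. Therefore
$$\langle\theta^*,b_t\rangle=\frac{\|\theta^*-m_t\|^2+\langle m_t,\theta^*-m_t\rangle}{8\rho}\ge\frac{\rho^2/4-\rho^2/8}{8\rho}=8\Delta.$$
Adding $b_t$ thus gives reward at least $\Delta$ and norm at most $1/2$. ∎

*Proof of Lemma A.2.* Under $P_0$, the seed and all menus are independent of $\theta^*$. Given these and the past labels, $\theta^*$ has density $\nu_t$. Since the view determines $\nu_t$, it is also the density given the view.

Write $\nu_t=e^{-V}$ and $\tau=\rho/\sqrt d$. Then
$$\tau^{-2}I\preceq\nabla^2V\preceq\tau^{-2}I+\sum_{s<t}q_sz_sz_s^\top.\tag{3}$$

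(a) The view determines $\Pi_t$. By Lemma D.1, every unit direction has variance at most $\tau^2$, so $\mathbb E\|\Pi_t(\theta^*-m_t)\|\le\tau\sqrt k$. By the same lemma, with probability at least $1-e^{-\iota}$,
$$\|\Pi_t(\theta^*-m_t)\|^2\le\tau^2(\sqrt k+\sqrt{2\iota})^2\le3\tau^2(k+\iota).$$
This gives $d\|\Pi_tb_t\|^2/\eta^2\le\frac38\log M$.

(b) For each coordinate $a$, integration by parts gives
$$\mathbb E[(\theta_a^*-m_{t,a})\partial_aV]=1,\qquad \mathbb E[(\partial_aV)^2]=\mathbb E[\partial_a^2V].$$
By Cauchy–Schwarz and (3), $\mathrm{Var}(\theta_a^*)\ge(\tau^{-2}+\sum_{s<t}q_sz_{s,a}^2)^{-1}$. Jensen's inequality over $a\ge2$, together with $16\eta^2Q=d/(4\tau^2)$, yields
$$\mathbb E\|\theta^*-m_t\|^2\ge\frac{d-1}{\tau^{-2}+16\eta^2Q/(d-1)}\ge\frac23(d-1)\tau^2.$$
By Lemma D.1, this second moment is at most $d\tau^2$, and the norm has variance at most $\tau^2$. For $d\ge16$ it follows that
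$$3\rho/4\le\mathbb E\|\theta^*-m_t\|\le\rho.$$
Now apply Lemma D.1 to the norm and to the linear function in direction $m_t$. The three inequalities defining $\mathcal F_t$ fail with probabilities at most $e^{-d/32}$, $e^{-d/2}$ and $e^{-d/3200}$. ∎

*Proof of Lemma A.3.* Fix $\theta^*$, the seed, and the planted slots $i_1,\dots,i_n$. We compare the conditional laws of the observations round by round. They agree in rounds with no planted slot.

Suppose round $t$ contains planted slot $i$. The earlier view and $\theta^*$ determine $b_t$ and $\Pi_t$. Observing the scores of slot $i$ is equivalent to observing the projection of its feature under $\Pi_t$. This projection is Gaussian with covariance $(\eta^2/d)\Pi_t$, and planting shifts its mean by $\Pi_tb_t$. The likelihood ratio is $L_i$.

The other slots are independent of this one and have unchanged laws. The scores determine the learner's decisions. If $i$ is untouched, any revealed features and label have the same conditional law under both processes.

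So on the event that $i_1,\dots,i_n$ are untouched, the likelihood ratio of the whole view is $\prod_jL_{i_j}$. Averaging over $\theta^*$, the seed and the $M^n$ choices of slots proves the identity. ∎

*Proof of Lemma A.4.* (a) Consider an epoch starting at $t$. Put
$$\zeta=\hat\theta-\theta^*,\qquad S=\sum_{s<t:\,q_s=1}\big(o_s-\sigma(\langle\theta^*,z_s\rangle)\big)z_s.$$
First-order optimality and $\sigma'\ge1/6$ on $[-1,1]$ give $\sum_{s<t}q_s\langle\zeta,z_s\rangle^2\le6\langle S,\zeta\rangle$. Since $\|\zeta\|\le2$,
$$\|\zeta\|_{\bar\Sigma}^2\le4+6\|S\|_{\bar\Sigma^{-1}}\|\zeta\|_{\bar\Sigma}.$$
Thus $\|\zeta\|_{\bar\Sigma}\le2+6\|S\|_{\bar\Sigma^{-1}}$. By Lemma D.2, with probability at least $1-\delta$ this is at most $\beta$ in all epochs.

(b) Apply Lemma D.3 to $\mathrm{reg}_t\in[0,1]$.

(c) Let $N=\mathrm{Query}(T)$ and $\Lambda=\log\det\Sigma_{T+1}\le d\log(1+N)$. There are at most $1+2\Lambda$ epochs, and always
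$$\beta^2\le\bar\beta^2:=8+18\Lambda+36\log(1/\delta).$$
Within an epoch, $\bar\Sigma\preceq\Sigma_t$ and $\det\Sigma_t\le2\det\bar\Sigma$, so $\Sigma_t\preceq2\bar\Sigma$. Put $\omega_t=q_t\|z_t\|^2_{\bar\Sigma^{-1}}\in[0,1]$. Since $x\le2\log(1+x)$ on $[0,1]$,
$$\sum_t\omega_t\le4\sum_t\log\big(1+q_t\|z_t\|_{\Sigma_t^{-1}}^2\big)=4\Lambda.$$
The hypothesis now gives
$$N\le4K\bar\beta^2\Lambda/\Delta^2=O\big(Kd^2\Delta^{-2}\log^2(e+N)\log(e/\delta)\big).$$
As $K\le64d$, it follows that $N=\tilde O(Kd^2/\Delta^2)$ and that $\Lambda$ and $\bar\beta^2$ are $\tilde O(d)$. Finally, Lemma D.3 gives, with probability at least $1-\delta$,
$$\sum_t\mathbb E_t[q_tw_t^2]\le\bar\beta^2\big(8\Lambda+2\log(1/\delta)\big)=\tilde O(d^2).$$
A union bound over the three events completes the proof. ∎

*Proof of Lemma A.5.* Let $B=\|U^\top u\|^2\le1$. Multiplying $B$ by an independent $\chi_d^2$ variable gives a $\chi_p^2$ variable. Hence $\mathbb EY=1$, and Jensen's inequality gives $\mathbb EY^2\le3$ and $\mathbb Ee^{pY/4}\le2^{p/2}$. The first claim follows from the Paley–Zygmund inequality. The second follows from Markov's inequality and $Y\le d/p$. ∎

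## Appendix D: Auxiliary Lemmas

**Lemma D.1** (Brascamp and Lieb, 1976; Ledoux, 2001, Chapter 5). Let $e^{-V}$ be a probability density on $\mathbb R^d$, where $V$ is twice continuously differentiable and $\nabla^2V\succeq\tau^{-2}I$. Every 1-Lipschitz function $f$ satisfies $\mathrm{Var}(f)\le\tau^2$ and $P(f\ge\mathbb Ef+\tau x)\le e^{-x^2/2}$ for $x\ge0$.

**Lemma D.2** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $x_s\in\mathbb R^d$ be predictable, and let $\epsilon_s$ be adapted and conditionally $1/2$-sub-Gaussian. Put $G_t=I+\sum_{s\le t}x_sx_s^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s\le t}\epsilon_sx_s\Big\|^2_{G_t^{-1}}\le\tfrac14\big(\log\det G_t+2\log(1/\delta)\big).$$

**Lemma D.3.** Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Each of the following holds with probability at least $1-\delta$:
$$\sum_{t\le T}X_t\le2\sum_{t\le T}\bar X_t+\log(1/\delta),\qquad \sum_{t\le T}\bar X_t\le2\sum_{t\le T}X_t+2\log(1/\delta).$$

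*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp\sum_t(X_t-2\bar X_t)$ and $\exp\sum_t(\bar X_t/2-X_t)$ are supermartingales. Apply Markov's inequality. ∎
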